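# Nested Jumps for Bounded Signal Temporal Logic: A Tableau of Horizon-Independent Size for Non-Resonant Formulas with Short Recurrent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency of a set of Signal Temporal Logic (STL) requirements is a satisfiability problem whose cost is often driven by long time intervals. Tree-shaped tableaux for discrete-time STL with bounded operators skip instants by means of a JUMP rule, but nested intervals can disable that rule.

We give a tableau, sound and complete for the whole logic, whose jumps repeat cycles and can be nested. Call an operator *recurrent* if it may be required at many instants, as happens under an *always*. Suppose that the intervals of recurrent operators have lower endpoints at most $\kappa$. Suppose also that the widths of any recurrent until and any recurrent release differ by a large enough factor, which depends only on $\kappa$ and the number of symbols. Then the size of the tableau is bounded in terms of these two numbers, however wide the outer and nested intervals are, and satisfiability is fixed-parameter tractable.

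Both assumptions are needed, unless P = PSPACE. For a fixed formula whose time bounds are the input, satisfiability can be NEXPTIME-complete without the first assumption and PSPACE-complete without the second.

## 1 Introduction

Requirements for cyber-physical systems are commonly written in Signal Temporal Logic (STL) [3]. One set of requirements may mention a clock tick, a cooling time, a response time and the length of a mission, which lie orders of magnitude apart. A procedure that looks for contradictions in such a set should not have to visit every instant.

Melani, Bartocci and Chiari [1] proposed a one-pass, tree-shaped tableau for bounded discrete-time STL, with a JUMP rule that skips instants. Their main theorems assert termination, soundness and completeness. Zamponi et al. [2] found a flaw in that rule and proved a corrected rule sound and complete. We strengthen these results by guaranteeing how much is skipped, also when long intervals are nested.

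***An example.*** Consider three requirements for a radio beacon, where $1\le A\le T$ and $1\le L\le D$.

| Requirement | Meaning |
|---|---|
| $\mathit{send}\land \mathsf G_{[A,A]}\,\mathit{send}$ | Transmit at times $0$ and $A$. |
| $\mathsf G_{[0,T]}\mathsf F_{[0,D]}\,\mathit{send}$ | A transmission is always at most $D$ steps away. |
| $\mathsf G_{[0,T]}(\mathit{send}\to \mathsf G_{[1,L]}\neg \mathit{send})$ | Rest for $L$ steps after each transmission. |

Consecutive transmissions are between $L+1$ and $D+1$ steps apart. So the set is consistent iff $m(L+1)\le A\le m(D+1)$ for some integer $m$. If $D>2L$, this just says that $A>L$. If $D=L$, it says that $L+1$ divides $A$. An upper and a lower time limit of similar size can thus cooperate to measure time exactly. We call this *resonance*.

***Our approach.*** Labels contain no numbers: elapsed times are linear terms, and time limits are constraints on them. When a label repeats, a jump iterates the cycle an unknown number of times. The cycle may itself contain jumps. To prove completeness, we show by induction on the time scales that a satisfiable formula without resonance has a model made of a few nested cycles.

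***Our contribution.*** Formulas are in the strict normal form of [1], and the terms used below are defined in Sec. 3.

- We give a one-pass, tree-shaped tableau that is finite, sound and complete for every formula. Its branches have at most $\min\{h+2,\,r^E\}$ nodes (Theorems 1–3). Here $h$ is the horizon, $E$ depends only on the number of recurrent operators, and $r$ is the *resonance index*.
- Let $n$ be the size of the formula, counting recurrent delays in unary and every other constant as one symbol. Then $r=4^{n+1}$ if recurrent deadlines and durations are sufficiently far apart, in any order. The same holds if one of the two kinds is absent. Satisfiability is fixed-parameter tractable in $r$ (Theorem 4).
- We classify the problem in which the formula is fixed and its time bounds are the input. Depending on which kinds of recurrent bounds may vary, its worst case is polynomial, PSPACE-complete or NEXPTIME-complete (Theorem 5).

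In general, $r^E$ is doubly exponential in a polynomial of $n$, and so is the gap that we require between time scales. The results are theoretical, and we report no implementation.

***Paper organization.*** Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 presents the tableau, its correctness and its complexity. Sec. 5 removes the delays of wide intervals, and Sec. 6 concludes.

## 2 Related Work

The tableau of [1] descends from Reynolds' tableau for LTL [4]. The corrected JUMP rule of [2] postpones all active operators, at most until the next interval bound. It is disabled when certain occurrences of atoms may be required at overlapping times. We know of no horizon-independent bound on its branches.

Li, Vardi and Rozier [5] proved that the Boolean version of the logic is NEXPTIME-complete, and PSPACE-complete when all intervals start at $0$. Our lower bounds hold for a single formula in which only time bounds vary. The EXPSPACE lower bound quoted in [1] comes from a logic with unbounded operators. With bounded operators, the truth values of the atoms up to the horizon form an exponential certificate.

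One clock per one-sided operator, and the bounded variability of wide operators used in Sec. 5, are ideas of Alur, Feder and Henzinger [6]. Recent dense-time constructions bound the number of pending obligations [7, 8].

Separating upper from lower time limits is the basis of parametric LTL [9] and of L/U automata [10, 11]. These are the closest antecedents of our analysis. They rely on monotonicity in each parameter, which fails here because non-recurrent operators impose exact distances. Our transformations must therefore preserve lengths exactly. For one parametric clock, Bruyère and Raskin [12] describe exact durations in Presburger arithmetic.

Iterating a cycle symbolically is the acceleration technique of [13, 14], and deleting cycles modulo a period is a classical argument for unary automata. Our PSPACE lower bound adapts the encoding of counters by phases from [15]. Our NEXPTIME lower bound uses a tiling theorem from [16].

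## 3 Signal Temporal Logic

A signal $w$ assigns real values to finitely many variables at each instant $t\in\mathbb N$. A *literal* is $\top$, a linear equation or strict inequality with rational coefficients, or the negation of one of these. Propositions are encoded by literals. Formulas in *strict normal form* are built from literals with $\land$, $\lor$ and the following operators, where $a\le b$ are written in binary:

- $(w,t)\models\alpha\,\mathsf{sU}_{[a,b]}\,\beta$ iff for some $t'\in[t+a,t+b]$, $\beta$ holds at $t'$ and $\alpha$ holds throughout $[t+a,t'-1]$;
- $(w,t)\models\alpha\,\mathsf{sR}_{[a,b]}\,\beta$ iff for all $t'\in[t+a,t+b]$, $\beta$ holds at $t'$ or $\alpha$ holds somewhere in $[t+a,t'-1]$.

Every bounded STL formula has such a form [1], and all our measures refer to it. We write $\mathsf F_I\beta=\top\,\mathsf{sU}_I\,\beta$, $\mathsf G_I\beta=\neg\top\,\mathsf{sR}_I\,\beta$, $\mathsf X^a=\mathsf F_{[a,a]}$ and $\mathsf X=\mathsf X^1$. A formula $\phi$ is *satisfiable* if $(w,0)\models\phi$ for some $w$. Its *horizon* $h$ is the largest sum of upper endpoints along a path of its syntax tree, and $\|\phi\|$ is its length in bits.

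An occurrence of a subformula is *recurrent* if it lies in the left argument of some $\mathsf{sU}_{[a,b]}$, or in the right argument of some $\mathsf{sR}_{[a,b]}$, with $a<b$.

Put $\mathsf U_c=\mathsf{sU}_{[0,c]}$ and $\mathsf R_c=\mathsf{sR}_{[0,c]}$. Then
$$\alpha\,\mathsf{sU}_{[a,b]}\,\beta\equiv\mathsf X^a(\alpha\,\mathsf U_{b-a}\,\beta),\qquad \alpha\,\mathsf{sR}_{[a,b]}\,\beta\equiv\mathsf X^a(\alpha\,\mathsf R_{b-a}\,\beta).$$
We call the constant of $\mathsf X^a$ a *delay*, that of $\mathsf U_c$ a *deadline*, and that of $\mathsf R_c$ a *duration*.

To obtain the *core form* of $\phi$, apply these equivalences, drop $\mathsf X^0$, and replace $\alpha\,\mathsf U_0\,\beta$ and $\alpha\,\mathsf R_0\,\beta$ by $\beta$. Then unroll each recurrent $\mathsf X^a$ into $a$ copies of $\mathsf X$. Let $n$ be the number of nodes of the resulting syntax tree, and $k$ the number of its recurrent $\mathsf U$ and $\mathsf R$ nodes. Put
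$$E=10^{(k+1)^2}.$$

**Definition 1.** A recurrent deadline $D$ and a recurrent duration $L$ are *$r$-resonant* if
$$r<D<h/r,\qquad r<L<h/r,\qquad r^{-E}<D/L<r^{E}.$$
The *resonance index* $r(\phi)$ is the least power of two $r\ge4^{n+1}$ for which no pair is $r$-resonant.

The index exists, since no pair is $r$-resonant when $r\ge h$. Non-recurrent constants may be arbitrarily close to any other constant.

## 4 Tree-Shaped Tableau

We first describe a basic tableau that advances one instant at a time, and then add jumps. Fix $\phi$ in core form, and put $r=r(\phi)$ and
$$B=\min\{h+2,\;r^E\}.$$

### 4.1 The Basic Tableau

#### 4.1.1 Example

In $\mathsf G_{[0,T]}\mathsf F_{[0,D]}\,p$, the inner operator is requested at every instant up to $T$. Only the oldest unanswered request matters. We keep one flag saying that some request is unanswered, and allow it to stay on for at most $D$ consecutive instants. For a release, only the latest request matters. We guess when it occurs, and raise a flag that must stay on long enough.

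#### 4.1.2 Formal definition

Each $\mathsf X$ or $\mathsf R$ node of $\phi$ owns a flag $f$. Each $\mathsf U$ node, $\mathsf R$ node and non-recurrent $\mathsf X^a$ node owns a flag $x$, called a *timer*, whose *bound* $c_x\ge1$ is the constant of the node. A timer inherits from its node the attributes delay, deadline, duration and recurrent. There is one further flag, $\mathit{init}$. A *label* is a set of flags, so there are at most $4^{n+1}$ labels.

An *expansion* of a label $\Gamma$ visits the syntax tree from the root downwards. At each node it applies every row of Table 1 whose condition holds. The root is requested iff $\mathit{init}\in\Gamma$.

**Table 1.** Expansion rules. The flags $f$ and $x$ are those of the node.

| Node | Condition | Action |
|---|---|---|
| literal | requested | record it |
| $\alpha\land\beta$ | requested | request both |
| $\alpha\lor\beta$ | requested | request one of them |
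| $\mathsf X\alpha$ | requested | set $f$ |
| $\mathsf X\alpha$ | $f\in\Gamma$ | request $\alpha$ |
| $\mathsf X^a\alpha$ | requested and $x\notin\Gamma$ | set $x$ |
| $\mathsf X^a\alpha$ | $x\in\Gamma$ | fail if requested; otherwise either set $x$ or request $\alpha$ |
| $\alpha\,\mathsf U_c\,\beta$ | requested or $x\in\Gamma$ | either request $\beta$, or request $\alpha$ and set $x$ |
| $\alpha\,\mathsf R_c\,\beta$ | (requested or $f\in\Gamma$) and $x\notin\Gamma$ | request $\beta$, and do one of: request $\alpha$, set $f$, set $x$ |
| $\alpha\,\mathsf R_c\,\beta$ | $x\in\Gamma$ | fail if requested; otherwise request $\beta$ and optionally set $x$ |

The *label graph* $\mathcal G_\phi$ has an edge $\Gamma\to\Gamma'$ if some expansion of $\Gamma$ does not fail, records a satisfiable set of literals, and sets exactly the flags in $\Gamma'$. This graph does not depend on the bounds of the timers.

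The length $|\sigma|$ of a path $\sigma$ is its number of edges. A timer is *on* at the labels that contain it. A *block* of $x$ is a maximal sequence of consecutive positions at which $x$ is on. The *age* of $x$ at a position is the number of positions of its current block so far, or $0$ if $x$ is off.

Let $\bowtie_x$ be $=$ for a delay, $\le$ for a deadline and $\ge$ for a duration. A block with $s$ positions is *legal* if $s\bowtie_x c_x$. A *run* is a path from $\{\mathit{init}\}$ to $\emptyset$ all of whose blocks are legal.

A tableau node $u$ carries a label $\Gamma(u)$, terms $t(u)$ and $\mathrm{age}_x(u)$, and a set $C(u)$ of constraints. The root has label $\{\mathit{init}\}$, all terms $0$, and no constraints. We contract each expansion to a single edge of the tree.

**STEP.** For each edge $\Gamma(u)\to\Gamma'$, the node $u$ has a child with label $\Gamma'$ and time $t(u)+1$. The age of $x$ becomes $\mathrm{age}_x(u)+1$ if $x\in\Gamma'$, and $0$ otherwise. The child inherits $C(u)$ and adds $\mathrm{age}_x(u)\bowtie_x c_x$ for each timer $x\in\Gamma(u)\setminus\Gamma'$.

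Before a node receives children, the following rules are tried in order. If one applies, the node is a leaf.

**TIME-UNSAT.** Reject $u$ if $C(u)$ has no solution in positive integers.

**EMPTY.** Accept $u$ if $\Gamma(u)=\emptyset$.

**BOUND.** Reject $u$ if it is the $B$-th node of its branch.

### 4.2 The JUMP Rule

#### 4.2.1 Example

Consider
$$p\land\mathsf G_{[0,T]}\big((p\land\mathsf X\neg p)\lor(\neg p\land\mathsf Xp)\big)\land\mathsf X^Tp.$$
Every model alternates, so no stretch of it can be skipped by repeating one valuation. However, there is a branch with equal labels at times $2$ and $4$, on which both timers are on from time $1$. Repeating this cycle $m$ more times leads to time $4+2m$. The next STEP switches both timers off and adds $4+2m\ge T$ and $4+2m=T$. One more STEP reaches $\emptyset$. Eight nodes thus suffice for every even $T\ge6$.

The beacon of Sec. 1 calls for two levels. An inner jump crosses one rest period, and an outer jump repeats a cycle that contains the inner jump.

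#### 4.2.2 Formal definition

An *allowed period* is a number $jc$, where $1\le j\le B$ and $c$ is $1$ or the bound of a recurrent timer. The next rule adds children beside those created by STEP.

**JUMP.** Choose a proper ancestor $u^*$ of $u$ with $\Gamma(u^*)=\Gamma(u)$, an allowed period $d$, and a set $S$ of timers. For each such choice, $u$ has a child with label $\Gamma(u)$ and time $t(u)+dm$, where $m$ is a fresh variable. The ages of the timers in $S$ grow by $dm$, and the others are unchanged. The child inherits $C(u)$ and adds
$$t(u)=t(u^*)+d,\qquad \mathrm{age}_x(u)=\begin{cases}\mathrm{age}_x(u^*)+d&\text{if }x\in S,\\ \mathrm{age}_x(u^*)&\text{if }x\notin S.\end{cases}$$

The branch from $u^*$ to $u$ may contain other jumps. Since $d$ is a number, all terms remain linear.

#### 4.2.3 Reconstructing signals

A solution of $C(u)$ *unfolds* the branch to $u$ into a path: a STEP appends its edge, and a JUMP appends $m$ copies of the last $d$ edges. Solving the literals recorded on each edge gives a signal.

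### 4.3 Soundness

**Theorem 1 (Termination).** *Every branch has at most $B$ nodes, and every node has at most $4^{n+1}+(k+1)2^nB^2$ children.*

*Proof.* The first claim follows from BOUND. For the second, count the labels and the choices of $u^*$, $d$ and $S$. ∎

**Lemma 1.** *If $\mathcal G_\phi$ has a run, then $\phi$ is satisfiable.*

*Proof.* Let the run be $\Gamma_0\dots\Gamma_\ell$. For each $t<\ell$, fix an expansion witnessing $\Gamma_t\to\Gamma_{t+1}$, and let $w(t)$ satisfy its literals. Extend $w$ arbitrarily. We show by structural induction that a node requested at $t$ holds at $t$. This is immediate for literals, $\land$, $\lor$ and $\mathsf X$.

For the other nodes, let $e\ge t$ be the first instant at which the node sets no flag. It exists because $\Gamma_\ell=\emptyset$.

- For $\mathsf X^a\alpha$, we have $x\notin\Gamma_t$, so the positions $t+1,\dots,e$ form a block. Hence $e=t+a$, and $\alpha$ is requested at $e$.
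- For $\alpha\,\mathsf U_c\,\beta$, the formula $\alpha$ is requested on $[t,e-1]$ and $\beta$ at $e$. The positions $t+1,\dots,e$ lie in one block, so $e\le t+c$.
- For $\alpha\,\mathsf R_c\,\beta$, the formula $\beta$ is requested on $[t,e]$. Either $\alpha$ is requested at $e$, or a block ends at $e$. In the latter case the block starts after $t$, since $x\notin\Gamma_t$, and so $e\ge t+c$.

In each case the node holds at $t$. The root is requested at $0$. ∎

**Lemma 2.** *Under a solution of $C(u)$, the branch to $u$ unfolds into a path of length $t(u)$ from $\{\mathit{init}\}$ to $\Gamma(u)$. Its finished blocks are legal, and its final ages are $\mathrm{age}_x(u)$.*

*Proof.* We use induction along the branch. STEP clearly preserves the claim. For JUMP, the last $d$ edges lead from $\Gamma(u^*)$ to $\Gamma(u)$, so they form a closed path $\gamma$. If $x\in S$, its age grows by $d$ along $\gamma$, so $x$ is on throughout. Further copies finish no block of $x$ and add $d$ each to its age. If $x\notin S$, its age is the same at both ends of $\gamma$. Every further copy then reproduces the ages, and hence the sizes of the finished blocks, of the copy already checked. ∎

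**Theorem 2 (Soundness).** *If the tableau has an accepted branch, then $\phi$ is satisfiable.*

*Proof.* By Lemma 2 the branch unfolds into a run. Apply Lemma 1. ∎

### 4.4 Completeness

We first obtain a run, and then rearrange it so that a short branch unfolds into it.

**Lemma 3.** *If $\phi$ is satisfiable, it has a run of length at most $h+1$ in which every non-recurrent timer has at most one block.*

*Proof.* Let $(w,0)\models\phi$. We fix the choices of each syntax node at all instants, from the root downwards. We maintain that a node is requested only when it holds in $w$, and that a non-recurrent node is requested at most once.

A disjunction requests a true disjunct. A node $\mathsf X^a\alpha$ requested at $t$ sets $x$ on $[t,t+a-1]$ and requests $\alpha$ at $t+a$. An until requests $\beta$ as soon as $\beta$ holds. The request that opened the block guarantees that this happens within $c$ steps, and that $\alpha$ holds in the meantime.

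For a request of $\alpha\,\mathsf R_c\,\beta$ at $t$, let $e(t)$ be the first instant of $[t,t+c]$ at which $\alpha$ holds, or $t+c$ if there is none. Then $\beta$ holds on $[t,e(t)]$. Let $t_0$ be the earliest request not yet treated, and let $s\ge t_0$ be the first request such that no request lies in $(s,e(s)]$. The intervals of successive requests from $t_0$ to $s$ overlap, so $\beta$ holds on $[t_0,e(s)]$.

- If $\alpha$ holds at $e(s)$, set $f$ on $[t_0,e(s)-1]$ and request $\alpha$ at $e(s)$.
- Otherwise $e(s)=s+c$. Set $f$ on $[t_0,s-1]$ and $x$ on $[s,s+c-1]$. This gives a legal block during which no request arrives.

Then continue with the requests after $e(s)$.

A node requested at most once produces at most one block, and requests each non-recurrent child at most once. Every flag and request that a node produces lies within its constant of one of its own requests. Hence $\Gamma_{h+1}=\emptyset$. The literals recorded at $t$ are satisfied by $w(t)$. ∎

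#### 4.4.1 Cutting and shortening paths

A *timer graph* is a finite directed graph in which each timer is on or off at each vertex. Two paths are *parallel* if they have the same length and the same endpoints.

Let $\mathcal R$ be a set of deadline and duration timers. The vertices of the timer graph $\mathcal G[\mathcal R]$ are the *configurations* $(q,v)$. Here $q$ is a vertex of $\mathcal G$, and for $x\in\mathcal R$ the value $v_x\in\{0,\dots,c_x\}$ is zero iff $x$ is off at $q$. There is an edge $(q,v)\to(q',v')$ if $q\to q'$ and each $x\in\mathcal R$ satisfies the following:

- if $x$ is a deadline that is on at $q'$, then $v'_x=v_x+1$;
- if $x$ is a duration that is on at $q'$, then $v'_x=\min\{v_x+1,c_x\}$;
- if $x$ is a duration that is off at $q'$, then $v_x\in\{0,c_x\}$.

A path of $\mathcal G$ with all timers off at both ends lifts to $\mathcal G[\mathcal R]$ iff its $\mathcal R$-blocks are legal. We also use the following immediate fact.

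$(\ast)$ If all bounds in $\mathcal R$ are at most $c$, then two paths of $\mathcal G[\mathcal R]$ whose projections end with the same $c$ edges end in the same configuration.

**Lemma 4 (Cutting).** *A path $\sigma$ of $\mathcal G[\{x\}]$ with $|\sigma|\le mc_x$ can be divided into at most $5m$ pieces with the following property. Replace the projection of each piece by a parallel path of $\mathcal G$, keeping $x$ constant if it was constant on the piece. Then the result lifts to a path parallel to $\sigma$. For $m=1$, the pieces are obtained by isolating at most two edges.*

*Proof.* It suffices to treat $m=1$. Isolate the first and the last edge on which $x$ changes status, if there are any. Before the first and after the last, $x$ is constant.

If $x$ is a duration, the edges entering and leaving a block are at least $c_x$ apart, so they cannot both belong to $\sigma$. Hence $x$ changes at most twice. It is constant between the isolated edges too, and its status is preserved at every position.

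If $x$ is a deadline, each isolated edge has an endpoint where $x$ is off. The status can be altered only between these two positions, where every block has fewer than $c_x$ positions. The initial block and the final age are unaffected. ∎

**Lemma 5 (Shortening).** *Call at most $K$ vertices stops, and suppose that the visits to stops divide a path into pieces of length at most $V$. Mark $s$ positions, including both ends, and let $p\ge1$. By deleting closed subpaths that contain no marked position and whose lengths are divisible by $p$, one can leave at most $Kp$ stops strictly between any two consecutive marks. The resulting path has length at most $(s-1)(Kp+1)V$.*

*Proof.* Among more than $Kp$ stops between consecutive marks, two have the same vertex and congruent positions modulo $p$. Delete the subpath between them, and repeat. Only whole pieces are removed. ∎

#### 4.4.2 Separated time scales

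Fix $N\ge\max\{16,4^{k+1}\}$ and put $Q=N^{9^k}$. A set $\mathcal R$ of at most $k$ deadline and duration timers is *separated* if all its bounds are at least $Q$, and the bounds of any deadline and any duration in it differ by a factor of at least $Q$. Subsets of separated sets are separated.

Sort $\mathcal R$ by bound, and call the maximal sequences of timers of one kind *groups*. Let $c$ be the largest bound, and $c'$ the largest bound outside the top group. Both default to $1$.

The next lemma is the core of the proof. The number of configurations grows with the bounds, yet every long path can be routed through a small set of configurations at which lengths can be adjusted.

**Lemma 6 (Hubs).** *Let $\mathcal G$ have at most $N$ vertices, let $\mathcal R$ be separated with $g$ groups, and put $M_g=N^{9^g}$. There is a set of at most $M_g$ configurations of $\mathcal G[\mathcal R]$, called hubs, each with a period $1\le p(z)\le N$, such that:*

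1. *at each hub $z$ there is a closed path of every length that is at least $M_gc'$ and divisible by $p(z)$;*
2. *every path of length at least $M_gc$ is parallel to a path that visits a hub.*

*Proof.* We use induction on $g$, for all graphs at once. For $g=0$, take the vertices that lie on a simple cycle, each with the length of such a cycle as its period.

For $g\ge1$, let $\mathcal T$ be the top group, $\mathcal R'=\mathcal R\setminus\mathcal T$ and $M=M_{g-1}$. Then $M_g=M^9$, and every $x\in\mathcal T$ satisfies
$$M^9c'\le c_x\le c.$$

Prescribing the status of some of the timers of $\mathcal T$ defines an induced subgraph of $\mathcal G$. There are at most $3^k$ such subgraphs. If $\mathcal T$ consists of durations, keep only those in which the status of all of $\mathcal T$ is prescribed.

Apply the induction hypothesis to $\mathcal R'$ and each of these subgraphs. Call the resulting hubs *stops*, and fix one subgraph and period for each. There are at most $3^kM\le M^2$ stops. At a stop $z$, the graph $\mathcal G[\mathcal R']$ has closed paths of all lengths that are at least $Mc'$ and divisible by $p(z)$. If $\mathcal T$ consists of durations, its timers are constant on these closed paths.

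*Making stops frequent.* Let $\sigma$ be a path of $\mathcal G[\mathcal R]$ with $|\sigma|\ge M^9c$. Divide it into windows of length $M^2c'$ and a shorter remainder. In each window, Lemma 4 isolates at most two edges for each $x\in\mathcal T$. Since $4k+2\le M$, some subpath of length $Mc'$ avoids all these edges.

This subpath lies in the subgraph defined by the timers of $\mathcal T$ that are constant on it. For durations, these are all of $\mathcal T$, by the proof of Lemma 4. By the induction hypothesis, we can reroute the subpath through a stop within that subgraph. By Lemma 4, the modified window lifts to a parallel path of $\mathcal G[\mathcal R]$.

We may therefore assume that stops divide the projection of $\sigma$ to $\mathcal G[\mathcal R']$ into pieces of length at most $2M^2c'$. From now on we modify this projection and check the timers of $\mathcal T$ directly. Each use of Lemma 5 will have $K\le2^kM^2$, $p\le N$ and $s\le k+2$. Thus $Kp+2\le M^4$ and $s-1\le M/2$, so every shortened path has length at most $M^7c'$.

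*Case 1: $\mathcal T$ consists of durations.* Extend each stop to a hub by giving the value $c_x$ to every $x\in\mathcal T$ that is on, and keep its period. Its closed paths keep $\mathcal T$ constant, so (1) holds.

For (2), write $\sigma=\lambda\mu\nu$, where $\mu$ goes from the first stop to the last stop that precedes the final $c$ edges. Then
$$|\mu|\ge M^9c-c-4M^2c'\ge2M^7c.$$
Every block of a timer in $\mathcal T$ that meets $\mu$ contains a stop of $\mu$. Indeed, it either contains an end of $\mu$, or lies inside $\mu$ and has more than $2M^2c'$ positions.

To preserve this property while shortening, decorate each position of $\mu$ with a set $\Delta\subseteq\mathcal T$. At a stop, $\Delta$ is the set of timers of $\mathcal T$ that are on. Elsewhere, it is the previous set minus the timers that are now off. A timer switches off only from a position where it belongs to $\Delta$.

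Let $p$ be the period of the first stop. Shorten the decorated path modulo $p$, marking only its ends. The result $\mu'$ has length at most $M^7c'$ and at most $M^4$ stops. It uses only edges of the decorated $\mu$, and it begins and ends at stops. So each of its $\mathcal T$-blocks still contains a stop.

At each stop $z$ of $\mu'$, insert a closed path of length $p\cdot p(z)\cdot Mc$ on which $\mathcal T$ is constant. This length lies between $Mc$ and $M^3c$. The total length is now at most $2M^7c\le|\mu|$, and is congruent to $|\mu|$ modulo $p$. Replace the first inserted path by a longer one, so that the total is exactly $|\mu|$.

Put the result in place of $\mu$. Every $\mathcal T$-block that meets it has at least $c$ positions, and the other $\mathcal T$-blocks are unchanged. So the new path lifts to $\mathcal G[\mathcal R]$, and it is parallel to $\sigma$ by $(\ast)$. It is at a hub when the first inserted path ends.

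*Case 2: $\mathcal T$ consists of deadlines.* Call a path *full* if each timer of $\mathcal T$ is off somewhere on it. Suppose that a stop $z$ has a full closed path in $\mathcal G[\mathcal R']$ whose length is positive, at most $M^8c'$, and divisible by $p(z)$. Fix one such path $\gamma_z$, and extend $z$ by the ages of the timers of $\mathcal T$ at the end of $\gamma_z$. These configurations are the hubs, with the periods $p(z)$.

Let $\ell\ge2M^8c'$ be divisible by $p(z)$. Division with remainder gives a closed path at $z$ of length $\ell$ and of the form
$$\delta\,\gamma_z^{\,e},\qquad e\ge1,\qquad Mc'\le|\delta|<Mc'+|\gamma_z|,\tag{†}$$
where $\delta$ is supplied by the induction hypothesis. If we follow it from the hub, the ages of the timers of $\mathcal T$ never exceed $|\delta|+2|\gamma_z|\le4M^8c'$, and we end at the hub. This proves (1).

For (2), note that every subpath of $\sigma$ of length $c$ is full. Since $2M^2c'\le c$, we can choose $M^2+1$ visits to stops at distance at least $c$ from one another and from both ends. Two of them visit the same stop $z$, and enclose a full closed path. Shorten this closed path with $p=1$, marking its ends and one off position of each timer of $\mathcal T$. The $p(z)$-th power of the result shows that $\gamma_z$ exists.

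Write $\sigma=\lambda\nu\tau$, where $\lambda$ ends at the first of these two visits and $|\tau|=c$. Both $\lambda$ and $\nu$ are full. Shorten them modulo $p(z)$ to $\lambda'$ and $\nu'$. In $\lambda$, mark the ends and the first off position of each timer of $\mathcal T$. In $\nu$, mark the ends and the last off position of each.

The deleted length is divisible by $p(z)$, and is at least $M^9c-c-2M^7c'\ge2M^8c'$. Restore it by (†), obtaining
$$\lambda'\,\delta\,\gamma_z^{\,e}\,\nu'\,\tau.$$
Let $x\in\mathcal T$. By the choice of marks, a block of $x$ containing the first position, or the position where $\tau$ starts, has not grown. Later blocks are unchanged. Any other block contains no whole copy of $\gamma_z$, so its number of positions is at most
$$|\lambda'|+|\delta|+2|\gamma_z|+|\nu'|\le4M^8c'\le c_x.$$
So the new path lifts to $\mathcal G[\mathcal R]$, and it is parallel to $\sigma$ by $(\ast)$. It is at a hub after $\gamma_z^{\,e}$. ∎

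#### 4.4.3 From hubs to short branches

A *scheme* describes a path by means of edges, concatenations, and powers $\gamma^e$ of closed paths. We call $|\gamma|$ the *period* of the power. An edge has *cost* $1$, costs add under concatenation, and a power costs $2\,\mathrm{cost}(\gamma)+1$.

**Lemma 7.** *Let $\mathcal G$ have at most $N$ vertices and let $\mathcal R$ be separated. Every path of $\mathcal G[\mathcal R]$ is parallel to one whose projection has a scheme of cost at most $Q^{6|\mathcal R|+6}$. Each period of the scheme is $j$ or $jc_x$, with $j\le Q^2$ and $x\in\mathcal R$. If all timers of $\mathcal R$ are of one kind, all periods are at most $Q^2$.*

*Proof.* We use induction on $i=|\mathcal R|$. Let $\sigma$ be the path, and let $c$ and $c'$ be as above.

Suppose first that $|\sigma|\le Q^4c$. We claim that cost $5Q^{6i+4}$ suffices. For $i=0$, list the edges. Otherwise, choose $x$ with $c_x=c$, and divide $\sigma$ into at most $5Q^4$ pieces by Lemma 4. Apply the induction hypothesis for $\mathcal R\setminus\{x\}$ to each piece, in the subgraph of $\mathcal G$ induced by the vertices of that piece. No new vertices appear, so $x$ stays constant where it was constant. Lemma 4 gives the claim.

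Now let $|\sigma|>Q^4c$. Apply Lemma 6(2) to consecutive windows of length $Qc$. Hubs then divide the path into pieces of length at most $2Qc$. Let $z$ be the first hub visited, let $p=p(z)$, and let $\lambda$ be the prefix leading to it, so that $|\lambda|\le Qc$. By Lemma 5, with hubs as stops, shorten the rest modulo $p$ to a path $\nu$ of length at most $4Q^3c$.

Put $d=pQc'\le Q^2c'$. The deleted length is divisible by $p$, and is at least $(Q^4-Q-4Q^3)c\ge2d$. Write it as $ed+d'$ with $e\ge1$ and $d\le d'<2d$. By Lemma 6(1), there are closed paths $\gamma$ and $\delta$ at $z$ of lengths $d$ and $d'$. So $\sigma$ is parallel to $(\lambda\delta)\,\gamma^e\,\nu$.

Each of $\lambda\delta$, $\gamma$ and $\nu$ has length at most $Q^4c$, so the first case applies to it. Use the same replacement for all copies of $\gamma$. The total cost is at most $20Q^{6i+4}+1\le Q^{6i+6}$. The new period is $pQc'$, and $c'=1$ when there is only one kind of timer. ∎

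**Theorem 3 (Completeness).** *If $\phi$ is satisfiable, its tableau has an accepted branch. This branch has at most $\min\{h+2,\,r(\phi)^E\}$ nodes.*

*Proof.* Take the run $\pi$ given by Lemma 3. If $B=h+2$, follow $\pi$ by STEP rules until $\emptyset$ is reached. So assume that $B=r^E$.

*Sorting the timers.* Call a recurrent timer *wide* if $c_x\ge h/r$. Put $N_i=r^{10^{ki}}$, and start with $\mathcal Y=\emptyset$. As long as some recurrent timer outside $\mathcal Y$ is not wide and has a bound below $N_{|\mathcal Y|}^{9^k}$, add it to $\mathcal Y$. At each stage $\mathcal G_\phi[\mathcal Y]$ has at most $N_{|\mathcal Y|}$ vertices, because $9^k+1\le10^k$ for $k\ge1$.

At the end, put $N=N_{|\mathcal Y|}$, so that
$$r\le Q=N^{9^k}\le r^{10^{k(k+1)}}\le r^E.$$
Let $\mathcal R$ consist of the recurrent timers that are neither wide nor in $\mathcal Y$. If there are any, then $k\ge1$, and their bounds satisfy $r<Q\le c_x<h/r$. No pair is $r$-resonant, so $\mathcal R$ is separated.

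*Rearranging the run.* For each non-recurrent timer, isolate the at most two edges of $\pi$ on which it changes status. For each wide timer we have $|\pi|\le2rc_x$, so Lemma 4 gives at most $10r$ pieces. The common refinement of these divisions has at most $10nr\le r^2$ pieces.

Lift $\pi$ to $\mathcal G_\phi[\mathcal Y][\mathcal R]$. Apply Lemma 7 to each piece, in the subgraph of $\mathcal G_\phi[\mathcal Y]$ induced by that piece. The new path has legal blocks for $\mathcal Y\cup\mathcal R$. No piece acquires new labels, so the blocks of non-recurrent timers are unchanged, and those of wide timers are legal by Lemma 4.

We have obtained a run with a scheme of cost at most $Q^{6k+8}$. Since $6k+9\le10^{k+1}$, we have $Q^{6k+8}+1\le r^E=B$. In particular, all periods of the scheme are allowed.

*Building the branch.* Follow the scheme recursively, using STEP for edges. For a power $\gamma^e$ with $e\le2$, follow $\gamma$ that many times. For $e\ge3$, follow $\gamma$ once to a node $u^*$, and once more to a node $u$. Then apply JUMP with $d=|\gamma|$, taking for $S$ the timers that are on throughout $\gamma$, and assign $m=e-2$.

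The constraints of the jump hold under this assignment, because the age after $\gamma$ of a timer outside $S$ depends only on $\gamma$. The constraints of STEP hold by Lemma 2, because the blocks of the run are legal. The branch has at most $B$ nodes, and is accepted when it first reaches $\emptyset$. ∎

**Remark 1.** The proof works for any integer $r\ge4^{n+1}$ with no $r$-resonant pair, and with $r^E$ in place of $B$. If all recurrent deadlines, or all recurrent durations, are at most $r$, then $\mathcal R$ has only one kind of timer. The periods $1,\dots,r^E$ then suffice.

### 4.5 Complexity

**Theorem 4.** *Satisfiability is decidable in time $F(r(\phi))\cdot\|\phi\|^{O(1)}$, for a computable function $F$.*

*Proof.* We find $r=r(\phi)$ by trying successive powers of two. Since $k\le n\le\log r$, Theorem 1 bounds the size of the tableau by a function of $r$. Each expansion is checked by at most $2^n$ linear programs, obtained by splitting negated equations. Each $C(u)$ is an integer linear system in at most $B$ variables. Feasibility of such a system is decidable in time $B^{O(B)}$ times a polynomial in its length [17]. ∎

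We now show that the dependence on recurrent delays and on resonance is inherent in the problem.

A *template* is a formula in which some delays, deadlines and durations are parameters ranging over the positive integers. Its satisfiability problem takes the values of the parameters, in binary, as input. For $\mathcal K\subseteq\{\text{delay},\text{deadline},\text{duration}\}$, a *$\mathcal K$-template* has recurrent parameters only of the kinds in $\mathcal K$. Its non-recurrent parameters are unrestricted.

**Theorem 5 (Trichotomy).**

1. *Let $\mathcal K\subseteq\{\text{deadline}\}$ or $\mathcal K\subseteq\{\text{duration}\}$. For every $\mathcal K$-template the problem is in P. The satisfiable valuations are defined by an existential Presburger formula, computable from the template.*
2. *Let $\mathcal K=\{\text{deadline},\text{duration}\}$. The problem is in PSPACE for every $\mathcal K$-template, and is PSPACE-complete for some. For each template there is a constant $H$ such that the problem is in P on the valuations in which every recurrent deadline parameter and every recurrent duration parameter differ by a factor of at least $H$.*
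3. *Let $\text{delay}\in\mathcal K$. The problem is in NEXPTIME for every $\mathcal K$-template, and is NEXPTIME-complete for some.*

*Proof. Upper bounds.* In cases 1 and 2, the numbers $n$ and $k$ and the label graph do not depend on the valuation. Fix a power of two $r\ge4^{n+1}$ that exceeds all non-parametric constants. No pair is $r$-resonant in case 1, nor in case 2 under the gap $H=r^E$. Theorem 4 then gives polynomial time.

In case 1, build the tree with $r^E$ in place of $B$, with the periods $1,\dots,r^E$, and without TIME-UNSAT. Leave the parameters symbolic, so that the constraints are linear in parameters and jump variables together. By Theorem 2 and Remark 1, the required formula is the disjunction of $\exists\vec m\ge1\;C(u)$ over the nodes labelled $\emptyset$.

In case 2, a run of length at most $h+1$ can be guessed edge by edge, with ages stored in binary. Savitch's theorem gives PSPACE. In case 3, guess consistent truth values for the literals on $[0,h]$ and evaluate the formula.

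*Hardness in case 2.* Counter machines with values $2^{O(s)}$ simulate Turing machines that use space $s$ [18]. So there are a PSPACE-complete language, a polynomial $q$, and a fixed deterministic counter machine that decides each nonempty word $y$ within $J=2^{q(|y|)}$ steps. The machine starts with the number $v$ of binary expansion $1y$ in counter $1$, and with the other counters zero.

A transition $\theta$ has a source, a target, a zero or nonzero test on each counter, and increments $d_i(\theta)\in\{-1,0,1\}$. Zero counters are never decremented. Let the accepting state idle forever, and let the rejecting state have no transition.

Take $P=v+J+4$. Use a proposition for each transition, a marker $m_0$, and a marker $m_i$ for each counter. The formula
$$\mathrm{next}(p,d)=\mathsf G_{[1,d-1]}\neg p\land\mathsf F_{[1,d]}\,p$$
says that $p$ next occurs exactly $d$ steps later. At time $0$, require $\mathsf G_{[0,v-1]}\neg m_1\land\mathsf X^vm_1$, all the other markers, and some transition leaving the initial state. Under $\mathsf G_{[0,(J+1)P]}$, require the following, for all transitions $\theta$ and counters $i$:

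- exactly one transition holds;
- $m_0\to\mathrm{next}(m_0,P)$;
- $\theta\land m_i\to\mathrm{next}(m_i,P+d_i(\theta))$;
- $\theta\land m_0\to m_i$ if $\theta$ tests counter $i$ for zero, and $\theta\land m_0\to\neg m_i$ otherwise;
- $\theta\land\mathsf X\neg m_0\to\mathsf X\theta$;
- $\theta\land\mathsf Xm_0\to\mathsf X\bigvee\{\theta':\theta'\text{ leaves the target of }\theta\}$.

This is an instance of one template, all of whose recurrent delays equal $1$. By induction on $j\le J$, every model has the following form on $[jP,(j+1)P)$. The marker $m_0$ holds only at $jP$. The marker $m_i$ holds only at $jP$ plus the value of counter $i$ after $j$ steps. The $(j+1)$-th transition of the computation holds throughout.

If the machine rejects, one of these transitions does not exist, so there is no model. If it accepts, the same description, continued for all $j$, defines a model.

*Hardness in case 3.* Gottesman and Irani [16, Theorem 2.2] give a fixed set of tiles, with horizontal and vertical compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$ and a designated tile, for which the following problem is NEXPTIME-complete. Given $s$ in binary, decide whether the $s\times s$ grid has a tiling with the designated tile in all four corners.

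Assume $s\ge3$, and list the cells row by row along the time axis. Require exactly one tile at each instant of $[0,s^2-1]$, and the designated tile at $0$, $s-1$, $s^2-s$ and $s^2-1$. Mark the last column with a proposition $e$ by
$$\mathsf G_{[0,s-2]}\neg e\;\land\;\mathsf X^{s-1}e\;\land\;\mathsf G_{[0,s^2]}(e\leftrightarrow\mathsf X^se).$$
Finally, require
$$\mathsf G_{[0,s^2-1]}\Big(e\lor\bigvee_{(p,p')\in \mathit{Hor}}(p\land\mathsf Xp')\Big)\;\land\;\mathsf G_{[0,s^2-s-1]}\bigvee_{(p,p')\in \mathit{Ver}}(p\land\mathsf X^sp').$$
The conjunction is satisfiable iff a tiling exists. Its only recurrent parameter is the delay $s$. ∎

The gap $H$ must depend on the template, unless P = PSPACE. Indeed, the $\mathsf G$ in $\mathrm{next}$ can be split into any fixed number $j$ of nested operators of nearly equal widths. For large $P$, this makes every recurrent deadline at least $j/2$ times every recurrent duration, and the reduction is unaffected.

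## 5 An Optimization for Wide Intervals

Recurrent delays count in unary towards $n$. This cost can be avoided for $\mathsf F$ and $\mathsf G$ operators whose width is a fixed fraction of the horizon.

**Proposition 1.** *Suppose that each recurrent operator of $\phi$, with interval $[a,b]$, either has $b\le\kappa$, or is an $\mathsf F$ or $\mathsf G$ with $\kappa(b-a)\ge h$. Then one can compute an equisatisfiable formula whose resonance index is bounded by a function of $\kappa$ and the number of symbols of $\phi$.*

*Proof.* Consider a recurrent occurrence $\psi\equiv\mathsf X^a\chi$ with $a>\kappa$, where $\chi$ is $\mathsf F_{[0,c]}\alpha$ or $\mathsf G_{[0,c]}\alpha$. A maximal subinterval of $[a,h]$ on which $\mathsf F_{[0,c]}\alpha$ holds has more than $c$ points, unless it contains $a$ or $h$. The same is true of the intervals on which $\mathsf G_{[0,c]}\alpha$ fails. So, within $[a,h]$, the formula $\chi$ holds on a union of at most $\kappa+3$ intervals.

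Take fresh propositions $p_i,q_i$ for $1\le i\le\kappa+3$. Replace $\psi$ by $\bigvee_ip_i$, and add the conjunct $\mathsf G_{[0,h]}(\chi\lor\bigwedge_i\neg q_i)$. For each $i$, require either $\mathsf G_{[0,h]}\neg p_i$ or all three of
$$\neg p_i\,\mathsf U_h\,\mathsf X^aq_i,\qquad \mathsf F_{[0,h]}(\mathsf X^aq_i\land\mathsf G_{[1,h+1]}\neg p_i),\qquad \neg q_i\,\mathsf U_{2h}\,(q_i\,\mathsf U_{2h}\,\mathsf G_{[0,2h]}\neg q_i).$$

Given a model of $\phi$, let $q_i$ hold exactly on the $i$-th interval of $\chi$, and $p_i$ on its translate by $-a$. Unused propositions are false. This satisfies the new formula.

Conversely, suppose that $p_i$ holds at $t\le h-a$ in a model of the new formula. The first two displayed formulas give instants $s\le t\le e\le h$ such that $q_i$ holds at $s+a$ and $e+a$. The third says that the instants of $[0,2h]$ satisfying $q_i$ form an interval. So $q_i$, and hence $\chi$, holds at $t+a$, and $\psi$ holds at $t$. The occurrence $\psi$ is positive and is evaluated only at instants up to $h-a$, so $\phi$ holds.

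The added operators are non-recurrent, and the new horizon is at most $6h$. The hypothesis therefore holds with $6\kappa$, and one long recurrent delay has been removed. Repeat this at most once per original operator. In the end, for some $\kappa'$ bounded as in the statement, all recurrent delays are at most $\kappa'$, and $n$ is bounded likewise. Every recurrent width is at most $\kappa'$ or at least a fraction $1/\kappa'$ of the horizon. So no pair is $r$-resonant for $r\ge\kappa'$. ∎

The two railroad requirements in the introduction of [1] satisfy the hypothesis with $\kappa=7$, also after all their endpoints are multiplied by a common factor. After this rewriting, the size of their tableau is thus bounded independently of the sampling rate.

## 6 Conclusion

We have given a sound and complete tableau for bounded discrete-time STL with nested symbolic jumps. When recurrent delays are short and recurrent deadlines and durations do not resonate, its size is bounded independently of the horizon and of the widths of nested intervals. Resonance can make a fixed template PSPACE-complete, and long recurrent delays can make one NEXPTIME-complete.

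We have not determined the smallest sufficient gap between time scales. It also remains to be seen whether a structural pruning rule can replace BOUND, which would matter for an implementation.
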